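\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Diffusion-based stimulus-specific information:\\
a short proof of the axioms, with locality\\ under an exponential moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{laq} divide the mutual information between a stimulus and a neural response among individual stimuli, by integrating a Fisher information over noise levels. Their main claim is that this decomposition is \emph{complete}, \emph{positive}, \emph{additive} and \emph{local} whenever the stimulus has a finite second moment. We give short proofs of the first three properties in that generality. Locality is false in that generality: it fails for a binary response and the prior density $\frac14e^{-\sqrt{|x|}}$. We prove locality, on the convex hull of the prior's support, whenever the prior has some finite exponential moment, and we show that no moment condition of subexponential growth suffices. The proof treats Fisher information as a difference of two least-squares errors, which removes the response from the problem in one step.
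\end{abstract}

\section{Introduction}

Mutual information summarizes a neural code in one number. To learn which stimuli account for that number, one writes it as the average of a function of the stimulus. \citet{laq} proposed four axioms for such a function, together with a candidate, $I_{local}$, that diffusion models can estimate. Their main result (their Section~4.2, Table~1 and Appendix~A) is that $I_{local}$ obeys all four axioms, assuming only finite second moments.

Most of their proof concerns locality. They expand two posterior means asymptotically, one of them for each value of the response, carry the errors through a square and a third posterior average, and treat large noise by a separate argument. We replace these expansions with one observation: a good estimator under one distribution, once clipped to a ball, is nearly as good under any nearby distribution. What remains is an estimate on the prior alone, valid at all noise levels at once. For priors with Gaussian tails it takes a few lines and gives the rate $O(1/|x|)$. Convexity and Fatou's lemma extend the conclusion, without a rate, to exponential tails.

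We do not prove the claim exactly as published, because its locality part is false. Theorem~\ref{main} proves the other three axioms under the original hypothesis, and proves locality on the stimulus domain when $\E e^{\lambda|X|}<\infty$ for some $\lambda>0$. Theorem~\ref{false} gives the counterexample and shows that the exponent $\lambda|X|$ cannot be replaced by a sublinear one. The positive results hold in every dimension and need no regularity of the likelihood.

\section{Properties required of the decomposition}

Let $P$ be the joint law of a stimulus $X\in\R^d$ and a response $R$ in a Polish space. Either may be discrete or continuous. Write $\mu$ for the law of $X$, and assume throughout that $\E|X|^2<\infty$. The \emph{stimulus domain} $D$ is the closed convex hull of the support of $\mu$, for example $\R^d$ or $[0,\infty)^d$. The axioms of \citet{laq} for an attribution $I_R(x)$ are as follows.

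\begin{itemize}
\item \textbf{Axiom 1: Completeness.} $\E I_R(X)=I(R;X)$.
\item \textbf{Axiom 2: Locality.} Suppose that $P$ and another joint law $\tilde P$ agree on $\{X\notin B\}$ for some ball $B$. Then their attributions satisfy $|I_R(x)-\tilde I_R(x)|\to0$ as $|x|\to\infty$ in $D$.
\item \textbf{Axiom 3: Positivity.} $I_R(x)\ge0$.
\item \textbf{Axiom 4: Additivity.} For a second response $R'$, we have $I_{R,R'}(x)=I_R(x)+I_{R'|R}(x)$, where $\E I_{R'|R}(X)=I(R';X|R)$.
\end{itemize}

We allow the value $+\infty$. A bound $|I_R-\tilde I_R|\le\delta$ means that each attribution is at most the other plus $\delta$.

\section{Previous work}

Earlier decompositions include those of \citet{deweese}, \citet{butts} and \citet{kostal}. The axioms above and the definition of $I_{local}$ are taken from \citet{laq}, who compare it with these.

The identity behind completeness is known. It follows from the I-MMSE formula of \citet{guo}, or from the mismatched estimation formula of \citet{verdu}, and it underlies the diffusion estimators of \citet{franzese} and \citet{kong}. We prove it directly, by the It\^o calculation associated with the theorem of \citet{duncan}; see also \citet{venkat}. We claim no novelty for that calculation. Additivity is the chain rule for Fisher information \citep{zamir}. We write posteriors as Gaussian tilts, as in stochastic localization \citep{eldan}.

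For locality, the only earlier argument we know is that of \citet{laq}. Our Lemma~\ref{stable} uses the familiar device of comparing two Bayes risks by reusing an estimator. \citet[Theorem~1]{xu} gives the total variation bound for bounded losses, to which we add a truncation. Continuity of the minimum mean-square error was studied by \citet{wu}. Table~\ref{tab} summarizes our conclusions.

\begin{table}[h]
\centering
\caption{Axioms obeyed by $I_{local}$ under three hypotheses on the prior ($\lambda>0$).}\label{tab}
\begin{tabular}{@{}lcl@{}}
\toprule
Hypothesis & Axioms 1, 3, 4 & Axiom 2 (locality on $D$)\\
\midrule
$\E|X|^2<\infty$ & hold & can fail\\
$\E e^{\lambda|X|}<\infty$ & hold & holds\\
$\E e^{\lambda|X|^2}<\infty$ & hold & holds, with rate $O(1/|x|)$\\
\bottomrule
\end{tabular}
\end{table}

\section{The diffusion-based decomposition}

Let $X_\gamma=X+\sqrt\gamma Z$, with $Z$ an independent standard Gaussian vector, and put $s=1/\gamma$. The posterior law of $(X,R)$ given $X_\gamma=y$ is
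\[
P_{s,y}=\frac{w(X)}{\E w(X)}\,P,\qquad w(z)=\exp\bigl(s\ip yz-s|z|^2/2\bigr).
\]
For any joint law $Q$ of $(X,R)$, define the explained variance
\[
V(Q)=\E_Q\bigl|\E_Q[X|R]-\E_QX\bigr|^2 .
\]
Given $X_\gamma=y$, the response has density $\E[w(X)|R]/\E w(X)$ relative to its marginal law. The gradient in $y$ of its logarithm is $s(\E_Q[X|R]-\E_QX)$, with $Q=P_{s,y}$. Hence the Fisher information matrix of the response with respect to $y$ satisfies
\begin{equation}\label{fisher}
\operatorname{Trace}\mathcal J_\gamma(y)=s^2\,V(P_{s,y}).
\end{equation}

\subsection{Relation between Shannon and Fisher information}

We first prove that
\begin{equation}\label{identity}
I(R;X)=\frac12\int_0^\infty\E\bigl|\E[X|X_{1/s},R]-\E[X|X_{1/s}]\bigr|^2ds .
\end{equation}
Realize $X_{1/s}$ as $\xi_s/s$, where $\xi_s=sX+W_s$ and $W$ is a Brownian motion independent of $(X,R)$. Relative to the law of $W_s$, the density of $\xi_s$ is
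\[
N(s,\xi)=\int e^{\ip\xi z-s|z|^2/2}\mu(dz).
\]
For $s>0$ it is smooth, $\partial_sN+\frac12\Delta N=0$, and $\nabla\log N(s,\xi_s)=m_s:=\E[X|\xi_s]$. It\^o's formula gives
\[
d\log N(s,\xi_s)=\ip{m_s}{dW_s}+\bigl(\ip{m_s}X-\tfrac12|m_s|^2\bigr)ds .
\]
The stochastic integral has mean zero because $\E|m_s|^2\le\E|X|^2$, and the drift has mean $\frac12\E|m_s|^2$. The same holds for $N_R$ and $m^R_s$, defined using the conditional law of $X$ given $R$. Since $I(R;\xi_s)=\E\log(N_R/N)(s,\xi_s)$, subtraction gives, for $0<a<b$,
\[
I(R;\xi_b)-I(R;\xi_a)=\frac12\int_a^b\bigl(\E|m^R_s|^2-\E|m_s|^2\bigr)ds=\frac12\int_a^b\E|m_s^R-m_s|^2ds .
\]
Here $I(R;\xi_a)\le I(X;\xi_a)\le a\,\E|X|^2/2$, which is finite and vanishes as $a\to0$. As $b\to\infty$ we have $\xi_b/b\to X$, so $I(R;\xi_b)\to I(R;X)$. Indeed, the upper bound is data processing, and the lower bound holds because relative entropy on a Polish space is jointly lower semicontinuous under weak convergence \citep{posner}. This proves \eqref{identity}.

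\subsection{Stimulus-specific information}

The decomposition $I_{local}$ of \citet{laq}, which we now denote by $I_R$, is
\begin{equation}\label{def}
I_R(x)=\frac12\int_0^\infty\E\operatorname{Trace}\mathcal J_\gamma(x+\sqrt\gamma Z)\,d\gamma
=\frac12\int_0^\infty\E\,V\bigl(P_{s,\,x+Z/\sqrt s}\bigr)\,ds .
\end{equation}
The second form follows from \eqref{fisher}. The conditional attribution $I_{R'|R}$ uses the conditional Fisher information, which replaces $V(Q)$ by $\E_Q|\E_Q[X|R,R']-\E_Q[X|R]|^2$.

\begin{theorem}\label{main}
\leavevmode
\begin{itemize}
\item[(a)] If $\E|X|^2<\infty$, the decomposition \eqref{def} is complete, positive and additive.
\item[(b)] If $\E e^{\lambda|X|}<\infty$ for some $\lambda>0$, it is also local on $D$. If $\E e^{\lambda|X|^2}<\infty$ for some $\lambda>0$, then for each perturbation $\tilde P$ as in Axiom~2, $|I_R(x)-\tilde I_R(x)|=O(1/|x|)$ as $|x|\to\infty$ in $D$.
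\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
\textbf{Completeness} is \eqref{identity} combined with Tonelli's theorem. \textbf{Positivity} holds because $V\ge0$. For \textbf{additivity}, the increments $\E_Q[X|R]-\E_QX$ and $\E_Q[X|R,R']-\E_Q[X|R]$ are orthogonal in $L^2(Q)$, so their squared norms add. Applying \eqref{identity} to $R'$ conditionally on $R$, and averaging, gives $\E I_{R'|R}(X)=I(R';X|R)$.
\end{proof}

Appendix~\ref{app} proves \textbf{locality}. In outline, when $y$ is close to a distant stimulus $x$, the perturbed ball has posterior probability exponentially small in $s|x|$. The two posteriors are therefore close in total variation. For Gaussian tails, their explained variances then differ by at most $Ce^{-s|x|/2}$, whose integral over $s$ is $2C/|x|$.

\subsection{Feature-wise decomposition}

Keeping only the $i$th coordinate in $V$ gives the feature attributions $I_i(x)$. They sum to $I_R(x)$, and they are positive and additive by the same proof. If $X_i$ is independent of the pair $(R,(X_j)_{j\ne i})$, it remains so under $P_{s,y}$, because $w$ factorizes over coordinates. In that case $I_i\equiv0$.

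The fifth axiom of \citet{laq}, that irrelevant features receive no information, has to be read in this sense. Independence of $X_i$ from $R$ alone cannot suffice for any complete decomposition, by the usual parity example. If $X_1,X_2$ are independent standard Gaussians and $R=\operatorname{sign}(X_1X_2)$, each feature is independent of $R$, yet $I(R;X)=\log2$.

\section{Results for heavy-tailed priors}

In this section $d=1$ and $R=\mathbf 1\{0<X<1\}$. The perturbed model has the same prior and the constant response $0$. The two joint laws agree outside $(0,1)$, and $\tilde I_R\equiv0$. Locality would therefore force $I_R(x)\to0$.

\begin{theorem}\label{false}
For the prior density $\frac14e^{-\sqrt{|z|}}$, whose polynomial moments are all finite, we have $\liminf_{x\to\infty}I_R(x)>0$. Moreover, let $\psi\ge0$ be nondecreasing with $\psi(\rho)=o(\rho)$ as $\rho\to\infty$. Then some prior with support $\R$ and finite variance satisfies $\E e^{\psi(|X|)}<\infty$ and $\limsup_{x\to\infty}I_R(x)>0$.
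\end{theorem}

\subsection{Failure of locality}

With a heavy tail, there is a noise level at which the posterior is split between the bulk of the prior and values of order $x$. This lasts for an $s$-interval of length at least of order $x^{-2}$, during which $V$ is at least of order $x^2$.

\begin{lemma}\label{crit}
Suppose $\mu(0,1)>0$, and put $H=-\log\mu[x,3x/2]$. Suppose that, for some $\delta\in(0,1]$ and along some sequence $x\to\infty$, each $H$ is finite and $\int_{[0,\delta x)}e^{8Hz/x}\mu(dz)$ stays bounded. Then $\liminf I_R(x)>0$ along that sequence.
\end{lemma}

\begin{proof}
Take $x$ large and fix a value $Z\in[0,1]$. For $x^{-2}\le s\le4Hx^{-2}$, the observation $y=x+Z/\sqrt s$ lies in $[x,2x]$. Consider the continuous function $F(s)=\int_{z\ge\delta x}w\,d\mu$.

At the left endpoint, $w\le e^{sy^2/2}\le e^2$, so $F\le e^2\mu[\delta x,\infty)<1$. At the right endpoint, $w\ge e^{3H/2}$ on $[x,3x/2]$, so $F\ge e^{H/2}>e$. In between,
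\[
\frac d{ds}\log w(z)=\Bigl(x+\frac Z{2\sqrt s}\Bigr)z-\frac{z^2}2\le2x^2 .
\]
Hence $1\le F\le e$ on an interval of length at least $1/(2x^2)$.

On this interval, $w\le1$ for $z<0$ and $w\le e^{8Hz/x}$ for $z\ge0$. Thus $\E w(X)\le C$, with $C$ independent of $x$, $s$ and $Z$. Since $w\ge1$ on $(0,1)$, the event $R=1$ has posterior probability at least $\mu(0,1)/C$. The posterior mean of $X$ is at least $(\delta x-\E|X|)/C$, whereas given $R=1$ it is at most $1$. So $V(P_{s,y})\ge cx^2$ for a constant $c>0$, and \eqref{def} gives $I_R(x)\ge\frac c4\Pr(0\le Z\le1)$.
\end{proof}

\subsection{Choice of prior}

\begin{proof}[Proof of Theorem~\ref{false}]
For the density $\frac14e^{-\sqrt{|z|}}$, we have $H\le2\sqrt x$ when $x\ge8$. With $\delta=2^{-10}$ this gives $8Hz/x\le\sqrt z/2$ on $[0,\delta x)$, so Lemma~\ref{crit} applies to every sequence $x\to\infty$.

Given $\psi$, choose $1=a_0<a_1<\cdots$ such that $H_n:=n+2\log a_n+\psi(a_n)\le a_n/a_{n-1}$. Put mass $e^{-H_n}$ at $a_n$ for each $n\ge1$. These masses sum to less than $1$; give the remainder a standard Gaussian distribution. Then $\E X^2$ and $\E e^{\psi(|X|)}$ are finite. For $x=a_n$ and $\delta=1$ we have $H/x\le1/a_{n-1}$, so the integral in Lemma~\ref{crit} is at most $e^8+\E e^{8|Z|}$.
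\end{proof}

\section{Discussion}

The first example identifies a step that fails in the published proof. Appendix~A.2 of \citet{laq} bounds $|\operatorname{Trace}(\mathcal J_\gamma-\tilde{\mathcal J}_\gamma)|$ by $C/\gamma^2$. The constant is obtained for each fixed $\gamma$, and is then integrated as if it did not depend on $\gamma$. In our example $\gamma^2\operatorname{Trace}\mathcal J_\gamma=V$ exceeds $cx^2$ at noise levels $\gamma\ge x^{3/2}/8$, so no uniform constant exists. Their conclusion is correct for the Gaussian and Gaussian-mixture priors of their one-dimensional examples, by Theorem~\ref{main}.

If one asks only that \emph{some} decomposition obey Axioms 1--4, no tail condition is needed. For models of finite information, $I(R;X)\,e^{-|x|^2}/\E e^{-|X|^2}$ is complete and positive. It is additive by the chain rule, and local because it vanishes at infinity. Thus these four axioms do not determine the decomposition, and the content of Theorem~\ref{main} is that the particular measure \eqref{def} obeys them.

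\appendix
\section{Proof of locality}\label{app}

We prove Theorem~\ref{main}(b). After enlarging the ball and decreasing $\lambda$, we may assume that $P$ and $\tilde P$ agree on $\{|X|>\epsilon\}$ and that
\begin{equation}\label{tail}
\mu(|z|>\rho)\le e^{-\lambda\rho}\qquad(\rho\ge\epsilon).
\end{equation}
Let $\phi_s$ be the density of $Z/\sqrt s$, and put
\[
G(s,y)=|V(P_{s,y})-V(\tilde P_{s,y})|,\qquad
F_\rho(s,y)=\int_{|z|>\rho}w\,d\mu\quad(\rho\ge\epsilon).
\]
By \eqref{def}, it is enough to bound
\begin{equation}\label{goal}
\int_{\R^d}\int_0^\infty\phi_s(y-x)\,G(s,y)\,ds\,dy .
\end{equation}
The unit sphere is compact, so for both the limit and the rate we may work along a sequence in $D$ with $|x|\to\infty$ and $x/|x|\to u$. Constants $C$ may depend on $P$, $\tilde P$ and $u$, but not on $x$, $y$, $s$ or $\rho$.

Since $x\in D$ and $\ip ux\to\infty$, the function $\ip uz$ is unbounded above on the support of $\mu$. Put $L=3(\epsilon+1)$, and choose a bounded set $A$ with $\mu(A)>0$ on which $\ip uz\ge L+1$. Call $y$ \emph{near} if $|y-x|\le\kappa|x|$, and \emph{far} otherwise. Fix $\kappa\in(0,\frac12)$ so small that, for large $|x|$, we have $\ip yz-|z|^2/2\ge L|y|$ for all near $y$ and all $z\in A$. Then
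\begin{equation}\label{lower}
F_\epsilon\ge\mu(A)\,e^{Ls|y|}\qquad\text{for all near $y$ and all $s>0$.}
\end{equation}

\subsection{Removing the response}

\begin{lemma}\label{stable}
Let $Q,Q'$ be joint laws under which $X$ has a finite second moment. Suppose that their probabilities of any event differ by at most $\tau>0$, and put $T(\rho)=\max\{Q(|X|>\rho),Q'(|X|>\rho)\}$. Then
\[
|V(Q)-V(Q')|\le32\int_0^\infty\rho\min\{\tau,T(\rho)\}\,d\rho .
\]
\end{lemma}

\begin{proof}
$V(Q)$ is the infimum of $\E_Q|X-g(R)|^2$ over constant $g$, minus the infimum over all $g$. Let $a\ge0$ be least with $T(a)\le\tau$, and let $\bar g$ be the projection of $g$ onto the ball $\{|z|\le a\}$. If $|X|\le a$, then $|X-\bar g|^2\le\min\{|X-g|^2,4a^2\}$. Otherwise $|X-\bar g|^2\le4|X|^2$. Therefore
\begin{align*}
\E_{Q'}|X-\bar g|^2-\E_Q|X-g|^2&\le4a^2\tau+4\,\E_{Q'}\bigl[|X|^2;\,|X|>a\bigr]\\
&\le8a^2\tau+8\int_a^\infty\rho\,T(\rho)\,d\rho\le16\int_0^\infty\rho\min\{\tau,T(\rho)\}\,d\rho .
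\end{align*}
Projection maps constants to constants, and $Q,Q'$ can be exchanged. So each of the two infima changes by at most this amount.
\end{proof}

Our two posteriors have the same conditional law given $|X|>\epsilon$, and each gives $\{|X|\le\epsilon\}$ probability at most $e^{\epsilon s|y|}/F_\epsilon$. We may take this number as $\tau$. Also $T(\rho)\le F_\rho/F_\epsilon$ for $\rho\ge\epsilon$. The lemma gives a bound in which the response no longer appears:
\begin{equation}\label{basic}
G\le Ce^{\epsilon s|y|}\Bigl(\frac1{F_\epsilon}+\int_\epsilon^\infty\rho\,q_\rho\,d\rho\Bigr),
\qquad q_\rho=\frac{\min\{1,F_\rho\}}{F_\epsilon}.
\end{equation}

\subsection{Far observations}

By Jensen's inequality,
\[
\frac{dP_{s,y}}{dP}=\frac{e^{-s|X-y|^2/2}}{\E e^{-s|X-y|^2/2}}\le e^K,\qquad K=\frac s2\,\E|X-y|^2 .
\]
By \eqref{tail}, $P_{s,y}(|X|>\rho)\le\min\{1,e^{K-\lambda\rho}\}$ for $\rho\ge\epsilon$. Since $V$ is at most the second moment, $V(P_{s,y})\le C(1+K)^2$. If $y=x+Z/\sqrt s$ is far, then $s<|Z|^2/(\kappa|x|)^2$, and so $K\le C|Z|^2$ for $|x|\ge1$. The same applies to $\tilde P$. The contribution of far $y$ to \eqref{goal} is thus at most
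\[
C\,\E\Bigl[(1+|Z|^2)^2\frac{|Z|^2}{\kappa^2|x|^2}\Bigr]=O(|x|^{-2}).
\]

\subsection{Near observations: Gaussian tails}

Suppose $\E e^{2a|X|^2}<\infty$ with $a>0$. For $\rho\ge s|y|/a$ we have $w\le e^{a|z|^2}$ on $\{|z|>\rho\}$, so $F_\rho\le Ce^{-a\rho^2}$. By \eqref{lower} and \eqref{basic}, for near $y$,
\[
G\le C(1+s^2|y|^2)\,e^{-(L-\epsilon)s|y|}\le Ce^{-s|x|/2}.
\]
Hence \eqref{goal} is $O(1/|x|)$. This completes the proof for Gaussian tails.

\subsection{Near observations: exponential tails}

Now assume only \eqref{tail}. Fix a near $y$ and $\rho\ge\epsilon$, and put
\[
\ell(s)=\log F_\rho,\qquad \eta_\rho(y)=\sup_{s>0}q_\rho,\qquad k(s)=\phi_s(y-x)\,e^{-s|y|}.
\]
By \eqref{lower} and $F_\epsilon\ge F_\rho$, we have $q_\rho\le Ce^{-Ls|y|}$ and $q_\rho\le Ce^{-|\ell|}$. The geometric mean of these two bounds and $q_\rho\le\eta_\rho$ gives
\begin{equation}\label{three}
e^{\epsilon s|y|}q_\rho\le C\,\eta_\rho^{1/3}\,e^{-s|y|}\,e^{-|\ell|/3}.
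\end{equation}

The function $\ell$ is the logarithm of a Laplace transform, so it is convex, and $\ell(0)\le-\lambda\rho$. On the set $S=\{s>0:\ell(s)\ge-\lambda\rho/2\}$ we therefore have
\[
s\ell'(s)\ge\ell(s)-\ell(0)\ge\lambda\rho/2 .
\]
In particular, $S$ is empty or a half-line on which $\ell$ increases. It is empty if $\rho\ge2|y|$, since then $w\le1$ on $\{|z|>\rho\}$. Next, $k(s)$ has the form $cs^{d/2}e^{-\beta s}$, so by scaling $sk(s)\le C\int_0^\infty k$, with $C$ depending only on $d$. Using $\ell$ as the variable of integration on $S$, we obtain
\[
\int_0^\infty k\,e^{-|\ell|/3}ds\le\Bigl(e^{-\lambda\rho/6}+\frac C\rho\,\mathbf 1\{\rho<2|y|\}\Bigr)\int_0^\infty k\,ds .
\]
With \eqref{basic} and \eqref{three}, this yields
\begin{equation}\label{last}
\int_0^\infty\phi_s(y-x)\,G\,ds\le C\Bigl(1+\int_\epsilon^{2|y|}\eta_\rho(y)^{1/3}d\rho\Bigr)\int_0^\infty k\,ds .
\end{equation}
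The integral of $\int_0^\infty k\,ds$ over near $y$ is at most $\int_0^\infty e^{-s|x|/2}ds=2/|x|$. So we need the bracket in \eqref{last} to be $o(|x|)$, uniformly over near $y$. As $\eta_\rho\le1$ is nonincreasing in $\rho$, it suffices to show that $\eta_{\delta|y|}(y)\to0$ uniformly, for each fixed $\delta>0$.

Suppose not. Then $q_{\delta|y|}\ge c>0$ along a sequence of pairs $(s,y)$ with $y$ near and $|y|\to\infty$. Thus $F_\epsilon\le1/c$, and $s|y|$ is bounded by \eqref{lower}. Along a subsequence, $sy\to\theta$ and $s\to0$. By Fatou's lemma applied to $F_\epsilon$, the function $e^{\ip\theta z}$ is $\mu$-integrable. On $\{|z|>\delta|y|\}$,
\[
\log w(z)\le\ip\theta z+\bigl(|sy-\theta|-\delta s|y|/2\bigr)|z| ,
\]
and the coefficient of $|z|$ tends to $-\delta|\theta|/2$. So on this set we eventually have $w\le e^{\ip\theta z}$ if $\theta\ne0$, and $w\le e^{\lambda|z|/2}$ if $\theta=0$. Both bounds are integrable, so $F_{\delta|y|}\to0$. This contradicts $F_{\delta|y|}\ge cF_\epsilon\ge c\,\mu(A)$.

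Hence \eqref{goal} tends to zero, which proves Theorem~\ref{main}(b). \qed

\end{document}
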